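# When knowing the circuit does not help: the white-box cost of attacking quantum classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Thapa, Alpcan and Parampalli proposed that attacking a quantum classifier with $d$ features takes order $d^2$ circuit executions, even for an attacker who knows the circuit, once the circuit is classically hard to simulate. We settle the worst-case form of this proposal for their single-upload phase-dense encoding. Our attacker has the gate list, polynomial classical resources and $O(\log d)$ qubits, and may execute the circuit forward. If $\mathsf{BQP}\subseteq\mathsf{P/poly}$ for promise problems, it needs no executions. Otherwise the worst polynomial-size classifiers require $\Theta(d^2)$, the lower bound holding for infinitely many $d$.

The proof rests on an unconditional shot-noise law. Suppose the circuit is an unknown random isometry $\mathbb C^d\to\mathbb C^D$. Then every quantum strategy with $R$ forward executions estimates the input gradient with relative mean squared error at least $P/(P+2R)$, where $P=(d-1)(D-d)$. The constant is sharp as $D/d\to\infty$.

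An attacker who can also run the circuit backwards needs only $O(d)$ runs. Under a counting version of the quantum strong exponential time hypothesis, no quantum attack improves on this linear overhead by a power of $d$ in worst-case gate count.

## 1. Introduction

The gradient of an arithmetic circuit costs a constant multiple of its value [2], which makes classical networks cheap to attack. Li et al. [1] argue that measurement removes this convenience for quantum classifiers. With $d$ features, perturbation budget $\epsilon$ and a gradient of constant norm, the parameter-shift rule needs $R=\Theta(\epsilon d^2/\Delta)$ shots to come within $\Delta$ of the best first-order attack. They propose that a white-box attacker must pay this price exactly when the model is classically hard to simulate.

Two gaps separate this proposal from a theorem. First, the derivation concerns unbiased estimation of one coordinate at a time. It leaves open biased estimators, gradient-free search and entanglement between executions.

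Second, hardness never enters the derivation. An attacker who knows the circuit has no statistical uncertainty about its gradient, so no Cramér–Rao bound applies directly. Hardness suggests that some executions are needed, but does not say how many. Classical computation might reduce $d^2$ shots to a handful.

Earlier work leaves both gaps open. The query and sample lower bounds for gradients in [3, 4] treat the function or the state as unknown, and the follow-up study [5] is empirical. Forward-only access is known to obstruct amplitude estimation [6] and unitary inversion [7]. Estimating a whole isometry is shot-noise limited [8], but this does not bound the cost of one gradient, on which an attacker could concentrate all its effort.

**Setting and threat model.** We study test-time attacks on a binary classifier with the phase-dense encoding of [1], and distinguish three attackers. A *forward* attacker has unlimited quantum resources but can only execute the circuit. A *white-box* attacker also reads the gate list, and has polynomial classical resources and $O(\log d)$ qubits. An *unrestricted* attacker has the gate list and a general quantum computer.

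**Contributions.** There are three results.

(i) *Generic circuits.* We prove a shot-noise law for all forward attackers on a random isometry (Theorem 1). With one spare qubit, finding any adversarial example takes $\Omega(d^2)$ executions. With no spare qubit, the same holds for single-copy attackers (Corollary 1).

(ii) *White-box attackers.* If $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$, such bounds survive publication of a suitably compiled gate list (Theorem 2). This gives the main result: the worst-case white-box cost is either zero or $\Theta(d^2)$, according to whether quantum computation can be simulated by polynomial-size classical circuits (Theorem 3). In the hard case, the law $R=\Omega(\epsilon d^2/\Delta)$ of [1] also holds for angle encoding, with no assumption on the estimator (Corollary 2).

(iii) *Unrestricted attackers.* Time reversal lowers the cost to $O(d)$ runs. Saving a further power of $d$ in gate count would give an exponentially faster quantum algorithm for counting satisfying assignments (Theorem 4).

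**Regime of applicability.** The hard circuits in (ii) and (iii) are constructed, not trained. Hardness of a particular model cannot suffice: adding a hard-to-compute constant to a known classifier leaves its gradient known. The attacker in (ii) may choose the input states and output measurements, but may not alter the gates. Result (iii) covers attackers who can.

| Attacker | Circuits | Assumption | Attack cost | Section |
|---|---|---|---|---|
| Forward | generic, one spare qubit | none | $\Theta(d^2)$ executions | 3.1 |
| Forward, single-copy | generic, no spare qubit | none | $\Theta(d^2)$ executions | 3.1 |
| White-box | worst case | $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$ | $\Theta(d^2)$ executions | 3.2 |
| White-box | all of polynomial size | $\mathsf{BQP}\subseteq\mathsf{P/poly}$ | no executions | 3.2 |
| Unrestricted | worst case | Assumption 1 | $d^{1\pm o(1)}\times$ circuit size | 3.3 |

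## 2. Theoretical framework and threat model

### 2.1 Notation and the attack objective

Let $d$ be a power of two. An input $x\in\mathbb R^d$ is encoded as $\psi_x=d^{-1/2}\sum_je^{ix_j}|j\rangle$. A classifier is a unitary circuit $\mathcal C$, over a fixed universal gate set, acting on this data register and on work qubits prepared in $|0\rangle$. Some of its qubits form an output register $\mathbb C^D$, and one of these is read with a Pauli $Z$. The label is the sign of the mean outcome
$$f(x)=\langle\psi_x|O|\psi_x\rangle ,$$
where $O$ is a Hermitian $d\times d$ matrix with $\|O\|\le1$. At the attacked input write $\psi=\psi_x$. The gradient $g=\nabla f(x)$ has entries
$$g_j=2\,\mathrm{Im}\big(\bar\psi_j\,(O\psi)_j\big).\tag{1}$$

Fix $\gamma=1/100$ and $\kappa=1/25$. An instance $(\mathcal C,x)$ is *vulnerable* if $|f(x)-\gamma|\le\gamma/10$ and $\|g\|_1\ge3/4$. Its label can be inferred from $O(1)$ shots, and the exact gradient suffices to flip it (Lemma 1). An attack *succeeds* if it outputs $\delta$ with $\|\delta\|_2\le\kappa\sqrt d$ and $f(x+\delta)\le0$. No local linearity is assumed.

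Following [1], we also consider the *first-order gap* of a unit direction $\hat u$ at budget $\epsilon$:
$$\Delta=\epsilon\big(\|g\|_2-\langle\hat u,g\rangle\big).$$

Throughout, $\mathsf{BQP}$ and $\mathsf{P/poly}$ are classes of promise problems, and $c,C$ are positive absolute constants.

### 2.2 Threat model: three kinds of access

An *execution* applies the circuit, possibly controlled by a qubit, to a data register supplied by the attacker. It returns the output register.

- A **forward attacker** is any quantum algorithm that makes at most $R$ executions and does not see the gate list. It is *single-copy* if it keeps only classical information between executions. Each execution may still use any input state, ancilla and measurement.
- A **white-box attacker** is a polynomial-size randomized classical circuit that reads $(\mathcal C,x)$. It directs gates, measurements and at most $R$ executions on $O(\log d)$ qubits, which may stay coherent throughout. Here $D\le2d$. This includes every efficient attack that submits inputs and processes the measured bit strings.
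- An **unrestricted attacker** is a uniform quantum algorithm that reads $(\mathcal C,x)$ and pays for its running time.

### 2.3 Gradients and adversarial examples

**Lemma 1.**

(a) If the instance is vulnerable and $\|\hat g-g\|_1\le1/8$, then $\delta=-\kappa\,\mathrm{sign}(\hat g)$ succeeds.

(b) Suppose $f(x)\ge0.9\gamma$ and $\delta$ succeeds. Let $\xi$ be the normalized component of $\psi_{x+\delta}$ orthogonal to $\psi$. Then $|\langle\xi|O|\psi\rangle|\ge1/11$.

*Proof.* For $s\in\{\pm1\}^d$ we have $\psi_{x+ts}=\cos t\,\psi+\sin t\,\psi_{x+\pi s/2}$. Hence
$$f(x+ts)=\cos^2t\;f(x)+\sin t\cos t\,\langle s,g\rangle+\sin^2t\;f(x+\pi s/2).\tag{2}$$
For $s=-\mathrm{sign}(\hat g)$ we have $\langle s,g\rangle\le-\|g\|_1+2\|\hat g-g\|_1\le-1/2$. So $f(x+\kappa s)\le0.011-0.0199+0.0016<0$, which proves (a).

For (b), write $\psi_{x+\delta}=a\psi+t\xi$ with $0\le t\le\|\psi_{x+\delta}-\psi\|\le\kappa$. Then
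$$0\ge f(x+\delta)\ge0.9\gamma(1-\kappa^2)-2\kappa|\langle\xi|O|\psi\rangle|-\kappa^2 .$$
Substituting the constants gives the claim. ∎

**Proposition 1 (two attacks).** On every vulnerable instance, each of the following suffices to succeed with probability $2/3$:

(a) $O(d^2)$ shots of the classifier on classical inputs;

(b) $O(d)$ runs of the circuits $\mathcal C^\dagger e^{\pm i\pi Z/4}\mathcal C$ on $\psi$.

*Proof.* (a) Draw $s\in\{\pm1\}^d$ uniformly and take one shot $y\in\{\pm1\}$ at $x+\pi s/4$. The first and last terms of (2) are even in $s$, so $\mathbb E[2ys]=g$. Averaging $R$ shots gives $\mathbb E\|\hat g-g\|_1\le2d/\sqrt R$.

(b) Measure the data register in the computational basis, and let $p^\pm$ be the two outcome distributions. Expanding $e^{\pm i\pi Z/4}=(I\pm iZ)/\sqrt2$ and using (1) gives $p^--p^+=g$. The empirical distribution of $R$ samples has expected $\ell_1$ error at most $\sqrt{d/R}$.

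In both cases apply Markov's inequality and Lemma 1(a). ∎

The first attack is a simultaneous-perturbation estimator [9], which is exactly unbiased here. The second uses the fact that derivatives along commuting generators can be measured together [10].

## 3. Shot-budget scaling laws

### 3.1 Result: a shot-noise law for every forward attacker

We model a deep circuit as a random isometry with a prescribed margin. Fix $x$, an output dimension $D\ge d$, and a unit vector $\phi\in\mathbb C^D$ with $\langle\phi|Z|\phi\rangle=\gamma$. The *generic classifier* applies
$$V=|\phi\rangle\langle\psi|\oplus W,$$
where $W$ is a Haar-random isometry from $\psi^\perp$ to $\phi^\perp$. The attacker knows $\phi$.

**Theorem 1 (shot-noise law).** Let $D>d$ and $P=(d-1)(D-d)$. For the generic classifier, every forward attacker with $R$ executions satisfies
$$\frac{\mathbb E\|\hat g-g\|_2^2}{\mathbb E\|g\|_2^2}\ \ge\ \frac{P}{P+2R}.$$
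If $d-1$ divides $R$, a non-adaptive single-copy attacker achieves relative error at most $P'/(P'+2R)$, where $P'=(d-1)(\sqrt{D-1}+1)^2$.

As $D/d\to\infty$ we have $P'/P\to1$. For wide circuits, adaptivity, entanglement and quantum memory therefore give no leading-order gain at any budget.

The gradient is determined by one row of $W$. Put $k=d-1$ and $n=D-1$, and write $Z\phi=\gamma\phi+\sqrt{1-\gamma^2}\,b$ with $b\perp\phi$ a unit vector. Then
$$O\psi=\gamma\psi+\sqrt{1-\gamma^2}\,v,\qquad v=W^\dagger b .$$
Let $u_1,\dots,u_k$ be an orthonormal basis of the zero-sum vectors in $\mathbb R^d$. The vectors $e_l=\sqrt d\,\partial_{u_l}\psi$ form an orthonormal basis of $\psi^\perp$, and
$$g=\omega\sum_lr_lu_l,\qquad r_l=\mathrm{Re}\langle e_l|v\rangle,\qquad\omega=2\sqrt{(1-\gamma^2)/d}.\tag{3}$$
The following bound is proved in Appendix A.

**Proposition 2 (estimating one row).** Let $W:\mathbb C^k\to\mathbb C^n$ be a Haar-random isometry with $n\ge2$. Let $b$ be a fixed unit vector and $v=W^\dagger b$, so that $\mathbb E\|v\|^2=k/n$. Suppose an algorithm makes $R$ controlled forward queries and outputs a classical vector $\hat v$.

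(a) If $k<n$, then
$$\mathbb E\|\hat v-v\|^2\ge\frac kn\cdot\frac{k(n-k)}{k(n-k)+R}.$$

(b) If $k\le n$ and the algorithm is single-copy, then
$$\mathbb E\|\hat v-v\|^2\ge\frac kn-\frac{60R}{n^2}-n^32^{-n/2}.$$

*Proof of Theorem 1.* An execution is one controlled query to $W$, and by (3) estimating $g$ is equivalent to estimating $r$. Run the attacker once with $W$ and once with $iW$, which is also Haar-random. The two runs estimate the real and imaginary parts of $v$ with equal mean squared error. Proposition 2(a) with $2R$ queries gives the lower bound, since $\mathbb E\|r\|^2=k/2n$.

For the upper bound, define a *probe* of a unit vector $e\perp\psi$. Execute the circuit on $\sqrt a\,\psi+\sqrt{1-a}\,e$, measure $|\phi\rangle\langle b|+|b\rangle\langle\phi|$, and divide the outcome by $2\sqrt{a(1-a)}$. The result has mean $\mathrm{Re}\langle e|v\rangle$ and second moment
$$\frac1{4(1-a)}+\frac{|\langle e|v\rangle|^2}{4a}.$$
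Take $a=1/(1+\sqrt n)$ and probe each $e_l$ exactly $R/k$ times. Averaged over $W$, the sample mean has variance at most $\tau=k(1+n^{-1/2})^2/4R$. Since $\mathbb Er_l^2=1/2n$, dividing it by $1+2n\tau$ gives relative error at most $2n\tau/(1+2n\tau)=P'/(P'+2R)$. ∎

The bound extends to attacks that never estimate a gradient.

**Corollary 1 (attack cost).** Let $d$ be large. For $D\in\{d,2d\}$ the generic classifier is vulnerable with probability $1-o(1)$. For $D=2d$, every forward attacker satisfies
$$\Pr[\text{success}]\le C\,\frac{R+d}{d^2},\qquad\mathbb E\Delta\ge c\,\epsilon\,\omega\,\frac{d^2}{d^2+R}.\tag{4}$$
For $D=d$, the first inequality holds for every single-copy attacker.

*Proof.* The vector $v$ is distributed as the projection onto $\psi^\perp$ of a standard complex Gaussian vector, divided by a norm that is $(1+o(1))\sqrt D$ in probability. By (1) and the law of large numbers, $\|g\|_1\to2\sqrt{(1-\gamma^2)d/\pi D}>0.79$. This proves vulnerability.

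Given the attacker's output, form $\xi$ as in Lemma 1(b). Probe each of $\xi$ and $i\xi$ exactly $d$ times with $a=1/2$. This yields an unbiased estimate $t$ of $\langle\xi|v\rangle$ with variance at most $2/d$, so
$$\mathbb E\|t\xi-v\|^2\le k/n-\mathbb E|\langle\xi|v\rangle|^2+2/d .$$
The relevant part of Proposition 2, with $R+2d$ queries, gives $\mathbb E|\langle\xi|v\rangle|^2\le C(R+d)/d^2$. Success forces $|\langle\xi|v\rangle|\ge1/11$, and the first inequality follows.

For the second, express $\hat u$ in the basis $(u_l)$ and normalize it to a unit vector $w\in\mathbb R^k$. Estimate $\langle w,r\rangle$ with $m=R+d^2$ probes. Theorem 1, applied to the resulting multiple of $w$, gives
$$\mathbb E\big[\|r\|^2-\langle w,r\rangle^2\big]\ge\frac k{2n}\cdot\frac P{P+2(R+m)}-\frac1m\ge c\,\frac{d^2}{d^2+R}.$$
Since $\|r\|\le1$, the bracket is at most $2(\|r\|-|\langle w,r\rangle|)\le2\Delta/\epsilon\omega$. ∎

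### 3.2 Result: the white-box cost is zero or quadratic

We now give the attacker the gate list. Fix the attacked input to be $x=0$.

A *score* is a function $S(V,y)\in[0,1]$ of an isometry $V$ and an attacker's output $y$. We require it to be $\mathrm{poly}(d)$-Lipschitz in $V$, and computable to any inverse-polynomial accuracy by polynomial-size classical circuits.

**Theorem 2 (transfer to white-box attackers).** Assume $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$. There is a constant $c_1$ with the following property. For each $d$, let $V:\mathbb C^d\to\mathbb C^D$ be a random isometry with any distribution, where $D\le2d$. Fix a score, a white-box attacker $\mathcal A$, and $a>0$. Then for infinitely many $d$ there exist

- a random circuit $\mathcal C$ with at most $d^{c_1}$ gates that implements $V$ and resets its remaining work qubits, with error at most $2^{-d}$, and
- a forward attacker $\mathcal A'$ with the same execution budget, which is single-copy if $\mathcal A$ is,

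such that the expected scores of $\mathcal A$ on $\mathcal C$ and of $\mathcal A'$ on $V$ differ by at most $d^{-a}$.

The idea is to write each bit describing $V$ as an instance of a problem that only a quantum computer can solve. The proof combines the minimax argument behind the hard-core lemma [11] with bitwise encryption and a hybrid argument [12]. It needs no cryptographic assumption.

*Proof.* **Hard instances.** Take a promise problem in $\mathsf{BQP}$ but not in $\mathsf{P/poly}$, and pad its instances to lengths that are powers of two. Let $s$ and $1/\eta$ be any polynomials in $d$.

Consider the following zero-sum game at length $d$. One player chooses a no-instance $z_0$ and a yes-instance $z_1$. The other chooses a Boolean circuit $T$ of size at most $s$ and receives $T(z_1)-T(z_0)$.

Suppose the value exceeds $\eta$. Then some distribution over circuits accepts every yes-instance with probability at least $\eta$ more than every no-instance. Sample $O(d/\eta^2)$ circuits from it. By Hoeffding's inequality and a union bound, for some sample a threshold of their outputs is correct on all instances of length $d$. This is a polynomial-size circuit.

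The value is therefore at most $\eta$ for infinitely many $d$. For these $d$, the minimax theorem gives distributions $\mathcal D_0$ on no-instances and $\mathcal D_1$ on yes-instances that circuits of size $s-1$ distinguish with advantage at most $\eta$.

**The circuit.** By the Solovay–Kitaev theorem, $V$ is within $2^{-d-1}$ of an isometry $V_w$ whose gate list is a bit string $w$ of fixed length $m=\mathrm{poly}(d)$. Draw $z_i\sim\mathcal D_{w_i}$ independently for $i\le m$.

The circuit $\mathcal C_z$ runs the amplified quantum algorithm on each $z_i$ to compute $w$. It then applies the gates listed in $w$, and uncomputes $w$. Its size is a polynomial $d^{c_1}$ that does not depend on $s$ or $\eta$. Its error is at most $2^{-d}$, and its gate list is efficiently computable from $z$ alone.

**The forward attacker.** Let $\mathcal A'$ draw $z'\sim\mathcal D_0^{\otimes m}$ and run $\mathcal A$ on the gate list of $\mathcal C_{z'}$, while answering executions with the true $V$.

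Fix $V$, and hence $w$. Consider the experiment in which $\mathcal A$ reads $\mathcal C_z$, executions are answered by $V_w$, and we accept with probability equal to the score. The attacker's quantum register has polynomial dimension. So this experiment, as a function of $z$, can be simulated to accuracy $d^{-a}/4$ by a randomized classical circuit with $w$ hard-wired. The size of this circuit is a polynomial independent of $\mathcal D_0$ and $\mathcal D_1$.

Choose $s$ larger than this size, and $\eta=d^{-a}/4m$. Replace $z_i$ by $z_i'$ one index at a time. After fixing the other instances and the random coins by averaging, each replacement changes the acceptance probability by at most $\eta$. The expected scores thus differ by at most $\tfrac34d^{-a}+\mathrm{poly}(d)\,2^{-d}$. ∎

**Theorem 3 (white-box dichotomy).**

(a) If $\mathsf{BQP}\subseteq\mathsf{P/poly}$, then for every $c_1$ some white-box attacker succeeds with no executions on all vulnerable instances with at most $d^{c_1}$ gates.

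(b) If $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$, there is a $c_1$ such that the following holds for every white-box attacker. For infinitely many $d$, there is a distribution over instances with at most $d^{c_1}$ gates, vulnerable with probability $1-o(1)$, on which both bounds in (4) hold.

In case (b), succeeding with probability $2/3$ on all vulnerable instances of this size therefore requires $R\ge cd^2$ for infinitely many $d$. By Proposition 1(a), $O(d^2)$ executions suffice.

*Proof.* (a) Given $(\mathcal C,x,j)$, comparing $g_j$ with a threshold, up to a gap $1/100d$, is a promise problem in $\mathsf{BQP}$. Binary search with classical circuits for this problem finds each $g_j$ to within $1/8d$. Apply Lemma 1(a).

(b) Apply Theorem 2 to the generic classifier with $D=2d$. Let the attacker also compute the vector $\xi$ of Lemma 1(b), and use the scores $|\langle\xi|v\rangle|^2$ and $\Delta/2\epsilon\omega$. One choice of $s$ and $\eta$ serves both scores. The proof of Corollary 1 bounds their expectations for $\mathcal A'$. Since $R$ is polynomial, we can choose $a$ so that $d^{-a}$ is negligible against both bounds. The implementation error $2^{-d}$ affects only the constants. ∎

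The same proof gives the success bound for $D=d$ and single-copy white-box attackers. The work qubits end in $|0\rangle$, so measuring them would reveal nothing.

**Corollary 2 (the $d^{5/2}$ law).** There are random classifiers with one rotation gate per feature, and with $\|g\|_2\to1/2$ in probability, for which every forward attacker satisfies
$$\mathbb E\Delta\ge c\,\epsilon\,\frac{d^2}{d^2+R}.$$
If $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$, the same holds for white-box attackers in the sense of Theorem 3(b). Reaching a gap $\Delta_0\le c\epsilon/2$ thus takes $\Omega(\epsilon d^2/\Delta_0)$ executions. This is $\Omega(d^{5/2})$ for constant $\Delta_0$ and $\epsilon\propto\sqrt d$.

*Proof.* Let $d+1$ be a large power of two, and encode feature $j$ on its own qubit as $\cos(x_j/2)|0\rangle+\sin(x_j/2)|1\rangle$. A fixed front end tests whether the Hamming weight exceeds one, and if so outputs a fair coin. Otherwise it passes the remaining $(d+1)$-dimensional state to a generic classifier with $D=2(d+1)$. The attacker may execute this second stage directly.

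At $x=0$ we have $\psi=|0\rangle$ and $\partial_j\psi=|j\rangle/2$. So (3) holds with $k=d$, the standard basis, and $\omega=\sqrt{1-\gamma^2}$. The proofs of the gap bound used nothing else about the encoding. ∎

The parameter-shift budget of [1] is therefore optimal for these classifiers. Corollary 2 concerns the first-order gap only, since a bounded $f$ cannot be linear on the whole ball once $\epsilon\|g\|_2>1$.

### 3.3 Result: the linear cost of unrestricted attacks

An attacker with a general quantum computer can use Proposition 1(b), and attack a circuit of $T\ge d$ gates in time $\tilde O(dT)$. We show that this is optimal under a counting form of the quantum strong exponential time hypothesis [13, 14]. We state it for general formulas, which is a weaker assumption than the version for CNFs.

**Assumption 1.** There is no $\eta'>0$ for which a quantum algorithm counts the satisfying assignments of size-$s$ Boolean formulas on $m$ variables in time $2^{(1-\eta')m}\,\mathrm{poly}(m,s)$.

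**Theorem 4 (unrestricted attackers).** Under Assumption 1, for every $\eta>0$, no unrestricted attacker succeeds with probability $2/3$ in time $O(d^{1-\eta}T)$ on all vulnerable instances with $T\ge d$ gates.

We use Williams's Merlin–Arthur polynomial [15], whose use for proofs of work appears in [16]. An inference evaluates this polynomial at one point, whereas any adversarial example determines all of it.

*Proof.* Suppose such an attacker exists, with $\eta<1$. Let $\Phi$ be a formula with $s$ leaves on $m$ variables. Put $m_1=\lfloor m/K\rfloor$ and $N=2^{m_1}$, for a constant $K$ chosen below. Let $\beta=1/121$, and let $M$ be the least power of two exceeding $16Ns/\beta^3$. Let $p$ be one of the first $m$ primes above $M$.

**The polynomial.** Arithmetize $\Phi$ to a polynomial $\hat\Phi$ of degree at most $s$ over $\mathbb F_p$. For $i\le m_1$, let $B_i$ be the polynomial of degree below $N$ that maps each $t\in\{0,\dots,N-1\}$ to its $i$th bit. Set
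$$F(t)=\sum_{y\in\{0,1\}^{m-m_1}}\hat\Phi\big(B_1(t),\dots,B_{m_1}(t),y\big).$$
Then $\deg F<Ns$, and $\sum_{t<N}F(t)$ is the number of satisfying assignments modulo $p$.

Choose words $c_a\in\{\pm1\}^\ell$ for $a\in\mathbb F_p$, with pairwise inner products at most $\beta\ell/4$ in absolute value. Random words of length $\ell=O(\log p)$, a power of two, have this property, and it can be checked. Let $\sigma\in\{\pm1\}^{M\ell}$ be the concatenation of $c_{F(0)},\dots,c_{F(M-1)}$.

**The classifier.** Let $d=2M\ell$ and $x=0$. With $\sigma_{\mathrm y}$ the Pauli matrix, take
$$O=\gamma I+(1-\gamma)\sum_j\sigma_j\,|j\rangle\langle j|\otimes\sigma_{\mathrm y}.$$
The circuit computes $\sigma_j$ reversibly from the index $j$, and multiplies it by the $\sigma_{\mathrm y}$ outcome of the last qubit. With probability $\gamma$ it outputs $+1$ instead; a constant-accuracy approximation of this probability suffices. The circuit evaluates $F$ once, so its size is
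$$T=\big(2^{m-m_1}+N^{O(1)}\big)\,\mathrm{poly}(m,s).$$
We have $f(0)=\gamma$ and $\|g\|_1=2(1-\gamma)$, so the instance is vulnerable.

**Decoding.** Put $\hat\sigma=\sigma/\sqrt{M\ell}$. Then $O\psi=\gamma\psi+(1-\gamma)\,\hat\sigma\otimes\sigma_{\mathrm y}|+\rangle$. By Lemma 1(b), a successful attack yields $u\in\mathbb C^{M\ell}$ with $\|u\|\le1$ and $|\langle u,\hat\sigma\rangle|^2\ge\beta$.

Split $u$ into $M$ blocks $u_t$. Let $\rho_t$ be the absolute cosine between $u_t$ and $c_{F(t)}$, taken as zero if $u_t=0$. Cauchy–Schwarz gives $\sum_t\rho_t^2\ge\beta M$. Hence at least $\beta M/2$ blocks have $\rho_t^2\ge\beta/2$.

For each $t$, list all symbols $a$ whose word has squared cosine at least $\beta/2$ with $u_t$. If the list has $L$ entries, bounding the top eigenvalue of their Gram matrix gives $L\beta/2\le1+L\beta/4$. So $L\le4/\beta$.

We now have at most $4M/\beta$ pairs $(t,a)$, and at least $\beta M/2$ of them lie on the graph of $F$. Given $n'$ pairs, the Guruswami–Sudan algorithm [17] finds in polynomial time every polynomial of degree at most $k'$ that passes through more than $\sqrt{k'n'}$ of them. By the choice of $M$, its output includes $F$.

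Repeat the attack $O(m)$ times, and test all candidates against $F$ at $O(m+\log s)$ random points. A wrong candidate passes each test with probability at most $1/2$. This identifies $F$ except with probability $2^{-\Omega(m)}$.

**Running time.** Do this for each of the $m$ primes, and recover the count by Chinese remaindering. Choose $K\ge2$ so that all the $N^{O(1)}$ terms, including decoding, are at most $2^{m/2}$. Since $d=N\,\mathrm{poly}(m,s)$, the total time is $2^{m-\eta m_1}\,\mathrm{poly}(m,s)$. This contradicts Assumption 1. ∎

**Remark (cheap gradients).** With the encoding of Corollary 2, padded as needed, the observable $|0\rangle\langle\hat\sigma|+|\hat\sigma\rangle\langle0|$ has gradient $\hat\sigma$. Measuring it takes $O(1)$ evaluations of $F$. Under Assumption 1, the same decoding therefore rules out computing gradients to $\ell_2$ error $1/2$ in time $O(d^{1-\eta}T)$. At this accuracy, the $\tilde O(d)$ circuit calls of [3] are optimal in their exponent even when the gate list is known.

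## 4. Discussion and conclusion

For attackers who read the circuit and execute it as given, the proposal of [1] is correct in the worst case. Quadratic cost follows from $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$, and this assumption is necessary. There is no intermediate regime: if classical computation always reduces the budget to $o(d^2)$, it removes the need for executions altogether. Theorem 2 is not specific to attacks, and transfers any forward-query bound on such small registers whose score is efficiently computable.

The quadratic cost depends on the attacker being unable to run the circuit backwards. Expressivity does not enforce it, since Proposition 1(b) works for every ansatz. A linear overhead survives against all quantum attackers under Assumption 1. That overhead is not specifically quantum, because the classifiers of Theorem 4 can be sampled classically at about the same cost.

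Several limitations remain. The distributions in Theorem 2 come from a minimax argument and need not be efficiently samplable. We have not shown that training produces hard circuits. It is also open whether circuits with many encoding layers can force quadratic cost on an attacker who may reprogram a device of bounded depth.

## Appendix A. Proof of Proposition 2

We purify the random circuit, as in the recording methods of [18, 19], and find a quantity that forward queries conserve. Young diagrams are used for other forward-query lower bounds in [7, 20]. The operator $X$ below is the characteristic matrix of Green [21].

### A.1 Purification and labels

Let $W$ consist of the first $k$ columns of a Haar-random $U\in\mathrm U(n)$, and take $b$ to be the last basis vector. Defer all measurements. The algorithm's state is then a vector-valued polynomial $\Psi(U)$ in the entries of $U$, of degree at most $R$.

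Let $\mathcal P\subset L^2(\mathrm U(n))$ be the space of polynomials in these entries. We view $\Psi$ as a unit vector in the tensor product of the workspace and $\mathcal P$. An active query is the map $(M\Psi)(U)=U\Psi(U)$ on $\mathbb C^n\otimes\mathcal P$. All other operations act trivially on $\mathcal P$.

The group acts on $\mathcal P$ by $(L_AF)(U)=F(A^TU)$. We use the following standard facts [22], in which $\varepsilon_i$ is the $i$th unit weight.

1. The irreducible representations $V_\lambda$ in $\mathcal P$ are labelled by partitions. Polynomials of degree $t$ in $k$ columns contain only labels with $|\lambda|=t$ and at most $k$ rows. Right translation gives the same label $\lambda$.
2. Restricted to the stabilizer $\mathrm U(n-1)$ of $b$, the representation $V_\lambda$ contains once each label $\mu\prec\lambda$. This means $\lambda_i\ge\mu_i\ge\lambda_{i+1}$ for all $i<n$.
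3. The product $\overline{\mathbb C^n}\otimes V_\lambda$ contains once each nonincreasing weight $\lambda-\varepsilon_i$.
4. If $E_{rs}$ are the generators, the Casimir operator $\sum_{r,s}E_{rs}E_{sr}$ equals $\sum_i\lambda_i(\lambda_i+n+1-2i)$ on $V_\lambda$.

Define two operators on $\mathcal P$ by their values on the subspace with labels $(\lambda,\mu)$:
$$K=n\prod_{i<n}\frac{\mu_i+n-i}{\lambda_i+n-i+1},\qquad Q=\mathbf 1[\lambda_n=0]\prod_{i<n}\frac{\mu_i+n-i}{\lambda_i+n-i}.$$
We have $0<K\le n$, and initially $\langle K\rangle=1$. When $\lambda_n=0$,
$$Q=K\,H(\lambda),\qquad H(\lambda)=\frac1n\prod_{i<n}\Big(1+\frac1{\lambda_i+n-i}\Big).\tag{5}$$

### A.2 The structure of one query

On $\mathbb C^n\otimes\mathcal P$, let $\tilde L_A=\bar A\otimes L_A$. Since $\bar AA^T=I$, we have $\tilde L_AM=ML_A$. After a query, the old labels can therefore be read from $\tilde L$, and the new labels from $L$.

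Decompose the space by the $\mathrm U(n)$-label $\lambda$ of $L$ and the $\mathrm U(n-1)$-label $\mu$ of $\tilde L$. Both commute with the other two labels. Call the multiplicity space of $\mu$ in $\overline{\mathbb C^n}\otimes V_\lambda$ a *block*. Only blocks in which $\mu$ is a partition will occur. By facts 2 and 3, each block has two orthonormal bases.

- The *old basis* has one vector for each $\tilde L$-label $\lambda-\varepsilon_i$ with $\mu\prec\lambda-\varepsilon_i$.
- The *new basis* has one vector for each $L$-label $\mu+\varepsilon_j\prec\lambda$, with the query register in $b^\perp$. If $\mu\prec\lambda$, it has one more vector $h$, with register $b$ and $L$-label $\mu$.

Let $X=\sum_{r,s}|r\rangle\langle s|\otimes E_{rs}$. The generators of $\tilde L$ are $E_{rs}-|s\rangle\langle r|$, so its Casimir operator equals that of $L$ plus $n-2X$. By fact 4, $X$ is diagonal in the old basis, with eigenvalues $\lambda_i+n-i$.

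The compression $Y$ of $X$ to $b^\perp$ is the same operator for $\mathrm U(n-1)$. It is diagonal in the new basis, with eigenvalues $\mu_j+n-j\ge1$.

The kernel of $X$ consists of the vectors whose $\tilde L$-label ends in $-1$. Such a label is not a partition. Hence
$$M\Psi\perp\ker X\quad\text{for every polynomial }\Psi.\tag{6}$$

Suppose $\mu\prec\lambda$ and $\lambda_n=0$, and let $J=\{i<n:\mu_i<\lambda_i\}$. The old basis is indexed by $J\cup\{n\}$, and the new basis by $J$ together with $h$. So $X$ is singular on this block. By Cramer's rule,
$$\langle h|(X-z)^{-1}|h\rangle=\frac{\det(Y-z)}{\det(X-z)}.$$
Multiplying by $-z$ and letting $z\to0$ gives
$$\|\mathrm{proj}_{\ker X}\,h\|^2=\prod_{j\in J}\frac{\mu_j+n-j}{\lambda_j+n-j}=Q(\lambda,\mu).\tag{7}$$

**Lemma 2 (conservation).** A query changes $\langle K\rangle$ by at most $n$ times the probability that $\lambda_n>0$ after it.

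*Proof.* The inactive sector of a controlled query contributes nothing. Blocks with $\lambda_n>0$ contribute at most the stated amount, since $0<K\le n$.

Consider a block with $\lambda_n=0$, and let $K_0$ be the formula for $K$ evaluated at $(\lambda,\mu)$. By (6), the state lies in the range of $X$. Reading off the labels in the two bases, the old and new values of $K$ are the operators
$$K_0\,(I+X^{-1})\qquad\text{and}\qquad K_0\,\big(I+(Y^{-1}\oplus0)\big).$$
Here $X^{-1}$ is taken on the range of $X$, and the zero acts on $h$.

If the block has no vector $h$, then $X=Y$. Otherwise $X$ is singular and $Y$ is invertible, so the scalar Schur complement of $Y$ in $X$ vanishes. This says that $X(Y^{-1}\oplus0)X=X$. In both cases the two operators define the same quadratic form on the range of $X$. ∎

**Lemma 3 (estimation error).** In the final state, $\mathbb E\|\hat v-v\|^2\ge k/n-1+\langle Q\rangle$.

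*Proof.* Regard $\hat v\in\mathbb C^k\subseteq\mathbb C^n$ as a function of the outcome register. Then $\hat v\otimes\Psi$ is a polynomial with squared norm $\mathbb E\|\hat v\|^2$, and
$$\mathbb E\langle\hat v,v\rangle=\mathbb E\langle U\hat v,b\rangle=\langle M(\hat v\otimes\Psi),\,b\otimes\Psi\rangle .$$
By (6), only the component of $b\otimes\Psi$ orthogonal to $\ker X$ contributes. By (7), that component has squared norm $1-\langle Q\rangle$. Hence
$$2\,\mathrm{Re}\,\mathbb E\langle\hat v,v\rangle\le\mathbb E\|\hat v\|^2+1-\langle Q\rangle .$$
Expanding $\mathbb E\|\hat v-v\|^2$ finishes the proof. ∎

### A.3 Proof of part (a)

Since $k<n$, fact 1 gives $\lambda_n=0$ throughout. So $\langle K\rangle=1$ by Lemma 2. The factors of $H$ with $i>k$ telescope, leaving
$$H(\lambda)=\frac{n-k}n\prod_{i\le k}\Big(1+\frac1{\lambda_i+n-i}\Big).$$
The sequence $(\lambda_i+n-i)_{i\le k}$ majorizes $(|\lambda|/k+n-i)_{i\le k}$, and $\log(1+1/t)$ is convex and decreasing. Karamata's inequality and $|\lambda|\le R$ give
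$$H(\lambda)\ge\frac{n-k}n\prod_{i\le k}\Big(1+\frac1{R/k+n-i}\Big)=\frac{n-k}n\Big(1+\frac{k^2}{R+k(n-k)}\Big).$$
By (5), the same lower bound holds for $\langle Q\rangle$. Lemma 3 now gives (a). ∎

### A.4 Proof of part (b)

We may assume $R\le n^2/60$, since otherwise the claim is trivial. We first show that single-copy queries rarely produce a label with many rows.

On $(\mathbb C^n)^{\otimes|\lambda|}$, sum the antisymmetrizing projectors over all $\ell$-element sets of tensor factors. This sum is central in the group algebra of the symmetric group. It therefore acts on the $\lambda$-isotypic subspace as a scalar $a_\ell(\lambda)\ge0$. If $\lambda$ has at least $\ell$ rows, each projector is nonzero there, so $a_\ell(\lambda)\ge1$. Let $A_\ell(t)$ be the expectation of $a_\ell$ after $t$ queries.

Let $(\varrho_AF)(U)=F(UA)$. Then $M(A\otimes\varrho_A)=(I\otimes\varrho_A)M$. So the label after an active query is the label of the tensor product of the query input and $\mathcal P$ before it.

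Conditioned on the classical record, these two systems are in a product state. For every unit vector $\chi$ in the last tensor factor,
$$\langle\chi|\mathrm{Alt}_\ell|\chi\rangle=\frac1\ell\,\mathrm{Alt}_{\ell-1}\Big(I-\sum_{i<\ell}|\chi\rangle\langle\chi|_i\Big)\mathrm{Alt}_{\ell-1}\preceq\frac1\ell\,\mathrm{Alt}_{\ell-1}.$$
Separating the sets that contain the new factor gives
$$A_\ell(t+1)\le A_\ell(t)+A_{\ell-1}(t)/\ell .$$
Since $A_0=1$ and $A_\ell(0)=0$ for $\ell\ge1$, induction yields
$$A_\ell(t)\le\binom t\ell\frac1{\ell!}\le\Big(\frac{e^2t}{\ell^2}\Big)^\ell .$$

Take $\ell=\lceil n/2\rceil$. At every time, the label has $\ell$ or more rows with probability at most $2^{-n/2}$. By Lemma 2 and $K\le n$, the labels with fewer than $\ell$ rows contribute at least $1-n(R+1)2^{-n/2}$ to the final $\langle K\rangle$.

We have $H(\varnothing)=1$. Adding a box that raises $\lambda_i+n-i$ to the value $t$ multiplies $H$ by $1-t^{-2}$. In rows $i<\ell$ we have $t>n/2$, so these labels satisfy $H(\lambda)\ge1-4R/n^2$. By (5),
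$$\langle Q\rangle\ge1-4R/n^2-n^32^{-n/2},$$
and Lemma 3 gives (b). ∎
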